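# Square-Root Limits on ADMM-Type Nash Equilibrium Seeking in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the inexact-ADMM algorithm of Salehisadaghiani and Pavel can be made, by tuning it or by redesigning its linear filters. We consider unconstrained strongly monotone quadratic games whose condition number $\kappa$ exceeds an absolute constant. The communication graph has $N\ge5$ players and maximal hitting time $H$, and at least four of its degrees are within a factor two of the minimum. For every choice of penalties, the worst-case time constant of the algorithm is $\Omega(\kappa^2+\kappa^{3/2}\sqrt H)$. An explicit tuning attains this bound whenever the relaxation time of the graph is $O(\kappa)$. Over a class of linear time-invariant neighbor-averaging schemes with arbitrary finite memory, which contains the algorithm, the best time constant is $\Theta(\kappa\sqrt H)$. On regular expanders the algorithm therefore has the best dependence on the number of players in this class, namely $\sqrt N$. Gradient play with uniform parameters needs $\Omega(\kappa N)$.

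## 1. Introduction

In distributed optimization, every agent contributes to every coordinate of the common variable. The price of the network is then governed by its spectral gap, and on an expander it does not grow with the number of agents (Scaman et al., 2017). Nash equilibrium (NE) seeking has a different information pattern. Each coordinate is owned by one player, and the others follow it by averaging. The relevant quantity is the time $H$ that a random walk needs to hit the owner, which is at least of order $N$ on every graph.

Salehisadaghiani and Pavel (2016) applied the alternating direction method of multipliers (ADMM) to this problem. They observe a 70-fold speed-up over a gossip method and attribute part of it to the multipliers, but they prove no rate. We determine how much speed their approach can deliver. There are three obstacles:

- A lower bound must cover all penalties, including player-dependent ones, with constants independent of the graph.
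- The estimates are weakly damped oscillators, and a gain in speed requires the players to damp them.
- A limit on improvements must also allow momentum, extrapolation and longer memories.

***Related Works.*** The theorem of Salehisadaghiani and Pavel (2016) assumes that the pseudo-gradient, extended to the space of estimates, is cocoercive. Even monotonicity of that map forces the game to decouple (Bianchi et al., 2022, footnote 1). Salehisadaghiani et al. (2019) prove convergence for strongly monotone games, using a modified algorithm that puts the proximal term on all coordinates. Linear rates for other methods are given by Tatarenko et al. (2021), Bianchi et al. (2022) and Tatarenko and Nedić (2025), the last with quadratic dependence on $\kappa$. Tatarenko et al. (2021) note a factor $N$ in their estimates and leave open whether it is an artifact of the analysis.

Ibrahim et al. (2020) give lower bounds linear in the condition number for games without a network. França and Bento (2017) prove a square-root speed-up of over-relaxed ADMM for a consensus problem, in terms of the spectral gap. Neither kind of bound grows with $N$ on an expander. The quantity $\sqrt H$ is familiar from quantum-walk search (Szegedy, 2004), although we use no result from that field.

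Our general lower bound uses the gain-margin method of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to optimization algorithms. Our matching scheme combines gradient extrapolation with a second-order consensus estimator. Van Scoy and Lessard (2022) explain the role of such estimators in distributed optimization.

***Contributions.*** The results concern unconstrained quadratic games. The lower bounds assume that $\kappa$ exceeds an absolute constant, and those involving $H$ use a mild degree condition (Assumption 2).

First, we show that every averaging scheme (Definition 1) has time constant $\Omega(\kappa\sqrt H)$. A filtered ADMM attains $O(\kappa\sqrt H)$ on every connected graph.

Second, we show that the original ADMM has time constant $\Omega(\kappa^2+\kappa^{3/2}\sqrt H)$ for all penalties. A game with at most three interacting players prevents convergence when the penalties are too small. The bound is attained if the relaxation time $t$ satisfies $t=O(\kappa)$ or $\kappa t^2=O(H)$.

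Third, on regular graphs with uniform parameters, both gradient play and the 2019 modification have time constant $\Omega(\kappa N)$. On regular expanders with $N\ge\kappa$, the original algorithm is thus faster than both by a factor $\Omega(\sqrt{N/\kappa})$.

Section 2 states the problem and Section 3 defines the algorithms. Section 4 proves the lower bounds and Section 5 attains them. Section 6 makes the comparison with gradient play, and Section 7 concludes.

## 2. Problem Statement

Each player $i\in V=\{1,\dots,N\}$, $N\ge5$, chooses $x_i\in\mathbb R$ and has cost
$$J_i(x)=\tfrac12M_{ii}x_i^2+x_i\sum_{j\ne i}M_{ij}x_j-x_i(Mx^*)_i .$$
The pseudo-gradient is $F(x)=M(x-x^*)$. The following assumption holds throughout and makes $x^*$ the unique NE.

**Assumption 1.** $M+M^T\succeq2\mu I$ and $\|M\|\le\ell$, where $0<\mu\le\ell$.

We write $\kappa=\ell/\mu$. The players communicate over a simple, undirected, connected graph $G_C(V,E)$, with the following notation:

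- $d_i$, $D$, $A$: the degrees, the degree matrix and the adjacency matrix,
- $L=D-A$, $Q=D+A$, $P=D^{-1}A$ and $\pi_i=d_i/(2|E|)$,
- $H_{ij}$: the mean time for the walk $P$ to reach $j$ from $i$, and $H=\max_{i,j}H_{ij}$,
- $0=\gamma_1<\gamma_2\le\dots\le\gamma_N\le2$: the eigenvalues of $I-P$, and $t=1/\gamma_2$,
- $\phi_1=\mathbf 1,\phi_2,\dots,\phi_N$: real eigenvectors of $I-P$, orthonormal for the weights $\pi$,
- $\mathcal R_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$: the effective resistance.

We use three standard facts (Aldous and Fill, 2002, Chs. 2–3; Levin and Peres, 2017, Ch. 10):
$$\sum_{n\ge2}\frac{\phi_n(j)^2}{\gamma_n}=\sum_i\pi_iH_{ij},\qquad H_{ij}+H_{ji}=2|E|\mathcal R_{ij},\qquad H\le2\max_j\sum_i\pi_iH_{ij}.\tag{1}$$
They imply $\max\{t,(N-1)/2\}\le H\le N^3$, and $H\le2Nt$ on regular graphs. Thus $H=\Theta(N)$ on regular expanders, where $t=O(1)$.

The next assumption is needed only for lower bounds. It holds for regular graphs, paths, grids and stars.

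**Assumption 2.** At least four players have degree at most $2\min_id_i$.

All constants in $O$, $\Omega$ and $\Theta$ are absolute. The symbol $\circ$ denotes the entrywise product.

## 3. ADMM and Averaging Schemes

Let $x^i$ be player $i$'s estimate of the action profile, with $x^i_i=x_i$. Let $X$ be the matrix with rows $x^i$, and put $g_i=\nabla_iJ_i(x^i)$. From now on, *ADMM* means Algorithm 1 of Salehisadaghiani and Pavel (2016). Without constraints it reads
$$\begin{aligned}W(k)&=W(k-1)+cLX(k-1),\qquad W(0)=0,\\2cDX(k)&=cQX(k-1)-W(k)-\operatorname{diag}\big(g_i(k-1)+\beta_i(x_i(k)-x_i(k-1))\big),\end{aligned}\tag{2}$$
with penalties $c,\beta_i>0$. Write $z^{-1}$ for the unit delay and $s=1-z^{-1}$. Eliminating $W$ gives
$$c(L+s^2Q)X+\operatorname{diag}(\beta_is^2x_i+sz^{-1}g_i)=0.\tag{3}$$

This is a special case of the recursion
$$pX_{ij}=q(PX)_{ij}\quad(i\ne j),\qquad p_jx_j=q_j(PX)_{jj}-u_jg_j.\tag{4}$$
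Here $p,q,p_j,q_j,u_j$ are real polynomials in $z^{-1}$, with $q,u_j\neq0$. The constant terms of $p$ and $p_j$ are nonzero and the other constant terms vanish, so (4) is explicit. The polynomials may have any degree. They may depend on $G_C$, $\mu$ and $\ell$, but not otherwise on the game.

Put $r=q/p$ and $\xi=1/r-1$, and define rational functions $T_{ij}$ and $a_j$ by
$$T_{jj}=1,\qquad(1+\xi)T_{ij}=(PT)_{ij}\quad(i\ne j),\qquad a_j=\frac{p_j-q_j(PT)_{jj}}{u_j}.$$
Then (4) becomes $X_{ij}=T_{ij}x_j$ and $a_jx_j+g_j=0$. If the recursion starts with zero memory, the actions have transform
$$\hat x=\Phi^{-1}Mx^*/s,\qquad\Phi=\operatorname{diag}(a_j)+M\circ T.\tag{5}$$

**Definition 1.** Recursion (4) is an *averaging scheme* if

- (S1) $r(1)=1$ and $a_j(1)=0$ for all $j$,
- (S2) $p-\lambda q$ has no zero in $|z|>1$ for any $\lambda\in[0,1)$.

By (5), condition (S1) is necessary for the actions and estimates to settle at $x^*$. Condition (S2) says that estimates of a frozen action do not grow exponentially, whichever eigenvalue in $[0,1)$ the network supplies.

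**Definition 2.** A *mode* is a number $z\notin\{0,1\}$ for which (4), with $x^*=0$, has a solution $X(k)=z^kX\ne0$. Let $\rho$ be the supremum of $|z|$ over all modes of all games satisfying Assumption 1. The *time constant* is $\tau=1/(1-\rho)$, or $\infty$ if $\rho\ge1$.

Outside a finite set independent of $M$, every zero of $\det\Phi$ is a mode. By (5), such a mode is visible in the actions for a suitable $x^*$. Rescaling the costs and the polynomials $u_j$ together does not change the iterates, so we may normalize $\ell$.

For ADMM, $p=1+s^2$ and $q=1-s^2$. Since $|z|>1$ implies $\operatorname{Re}s>0$, (S2) holds. Summing column $j$ of (3) gives
$$a_j=(z-1)\Big(\beta_j+b\sum_i\pi_iT_{ij}\Big),\qquad b:=4c|E|,\tag{6}$$
so (S1) holds too.

The modes of ADMM are exactly the nonzero eigenvalues of (2) on the invariant subspace $\mathbf 1^TW=0$. Indeed, a mode gives an eigenvector with $W=cLX/(z-1)$. The number $1$ is not an eigenvalue, because a fixed point has $LX=0$ and $Mx=0$. The states with $W=0$ and their images span this subspace, so the initialization hides no mode.

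**Lemma 1.** *For $|\xi|\le1/(2H)$, $T_{ij}$ is an analytic function of $\xi$, real for real $\xi$, and*
$$|T_{ij}-1+\xi H_{ij}|\le2|\xi|^2H^2,\qquad|dT_{ij}/d\xi|\le4H.$$
*If also $\xi\ge0$, then $\frac12\le T_{ij}\le1-\frac12\xi H_{ij}$.*

*Proof.* Let $P_{-j}$ be $P$ without row and column $j$. The matrix $G=(I-P_{-j})^{-1}$ is nonnegative and has row sums $H_{ij}$. The vector $v=(T_{ij})_{i\ne j}$ satisfies $v=\mathbf 1-\xi Gv$, so $v=\sum_{n\ge0}(-\xi G)^n\mathbf 1$. The first two bounds follow from $\|G\|_\infty\le H$. For $\xi\ge0$ the series alternates, and each term is entrywise at most half the preceding one in modulus. ∎

**Lemma 2.** *Under Assumption 2, for every set $S$ of at most three players there are $i,j\notin S$ with $H_{ij}\ge H/128$.*

*Proof.* Let $\mathcal R=\max_{i,j\notin S}\mathcal R_{ij}$. Since $\mathcal R_{ij}\ge1/d_i$ for $i\ne j$, Assumption 2 gives $\mathcal R\ge1/(2\min_id_i)$.

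From each $l\in S$ there is a unit flow into $V\setminus S$ with energy at most $6/d_l\le12\mathcal R$. If $d_l\ge3$, spread it evenly over the at least $d_l-2$ edges from $l$ to $V\setminus S$. Otherwise use a shortest path, which has length at most three.

Use the seminorm $(v^TL^+v)^{1/2}$. By Thomson's principle, every $e_l$ lies within $\sqrt{12\mathcal R}$ of the convex hull of $\{e_i:i\notin S\}$. That hull has diameter $\sqrt{\mathcal R}$. All resistances are therefore at most $(1+2\sqrt{12})^2\mathcal R\le64\mathcal R$. By (1), $H\le128\max_{i,j\notin S}H_{ij}$. ∎

## 4. Lower Bound Proofs

### 4.1 All averaging schemes

**Theorem 1.** *There are absolute constants $\kappa_0,c_1>0$ such that, for $\kappa\ge\kappa_0$ and under Assumption 2, every averaging scheme has*
$$\tau\ge c_1\kappa\sqrt H.$$
*Without Assumption 2, $\tau\ge c_1\kappa\sqrt N$ still holds for $\kappa\ge\kappa_0$ and $N\ge20$.*

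The idea is that a fast scheme must have almost exact estimates over a wide range of frequencies, while (S2) forbids this. Both parts rest on a classical gain-margin inequality.

**Lemma 3.** *Let $\rho\ge0$. Let $f\not\equiv0$ be a real rational function that takes negative real values at only finitely many points of $|z|>\rho$. Then, for real $z_2>z_1>\rho$,*
$$0<f(z_2)\le f(z_1)\Big(\frac{\zeta(z_2)}{\zeta(z_1)}\Big)^2<\infty,\qquad\zeta(z)=\frac{z-\rho}{z+\rho}.$$

*Proof.* We may assume that $f$ is nonconstant and, by continuity, that $\rho>0$. By the open mapping theorem, $f$ omits $(-\infty,0]\cup\{\infty\}$ on $\{|z|>\rho\}\cup\{\infty\}$. Hence $\operatorname{Re}\sqrt f$ is a positive harmonic function of $\zeta$ in the right half-plane. On the real axis it equals $\sqrt f$, and Harnack's inequality gives the claim. ∎

Write $m_j=\mu+a_j$.

**Lemma 4.** *Let $\ell=4$, and suppose that (4) satisfies (S1) and has $\tau<\infty$. Let $z_0>1$ be a point at which all $a_j$ are finite and all $T_{ij}\in(0,1]$. Suppose that*
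$$\eta:=\mu\big(1+\tau(z_0-1)\big)\le\tfrac1{10}.$$
*Then the following hold at $z_0$.*

*(a) All players but at most one have $|m_j|\le2\eta$.*

*(b) There is a set $S$ of at most three players such that $T_{ij}T_{ji}\ge1-10\eta$ for all $i,j\notin S$.*

*Proof.* Let $R$ be a real rational function with $0<R(1)\le4\mu^2$. Suppose that $R(z)\in(-1,0)$ at only finitely many points of $|z|>\rho$. Apply Lemma 3 to $f=R/(1+R)$. Since $\zeta(z_0)/\zeta(1)\le\eta/\mu$, we get $0<f(z_0)\le R(1)\eta^2/\mu^2\le\frac12$. Therefore
$$0<R(z_0)\le2R(1)\eta^2/\mu^2.\tag{7}$$

(a) Consider $M=\mu I+\sigma(e_ie_j^T-e_je_i^T)$ with $i\ne j$ and $0<\sigma<1$. The block of $\Phi$ belonging to these two players has determinant $m_im_j+\sigma^2T_{ij}T_{ji}$. None of these games has a mode in $|z|>\rho$. Hence (7) applies to $R=m_im_j/(T_{ij}T_{ji})$, for which (S1) gives $R(1)=\mu^2$. Thus $0<m_im_j\le2\eta^2$ at $z_0$ for every pair, which proves (a).

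(b) Discard the exceptional player from (a), if there is one. Suppose that two disjoint pairs of remaining players, say $\{1,2\}$ and $\{3,4\}$, both violate the inequality in (b). Consider
$$M=\mu I+(e_1+e_2)(e_1+e_2)^T+(e_3+e_4)(e_3+e_4)^T+\sigma(e_1e_3^T-e_3e_1^T),\qquad0<\sigma<1.$$
Its norm is at most $\mu+3\le4$, so Assumption 1 holds. Eliminating players 2 and 4 from $\Phi$ leaves the determinant $U_{12}U_{34}+\sigma^2T_{13}T_{31}$, where
$$U_{ij}=\frac{(1+m_i)(1+m_j)-T_{ij}T_{ji}}{1+m_j}.$$
Since $0<U_{ij}(1)<2\mu$, inequality (7) applies to $R=U_{12}U_{34}/(T_{13}T_{31})$. It gives $U_{12}U_{34}\le8\eta^2$ at $z_0$. By (a), however, each factor is at least $(10\eta-4\eta)/1.2=5\eta$. This is a contradiction. We can thus take $S$ to consist of the discarded player and one violating pair, if there is one. ∎

*Proof of Theorem 1.* Let $\ell=4$ and $\tau<\infty$. By (S2), Lemma 3 applies to $1-r$ with radius $1$. Letting $z_2\to\infty$, where $r=0$, gives $1-r(z)\ge\big(\frac{z-1}{z+1}\big)^2$ for $z>1$. Consequently,
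$$z-1\le4\sqrt{1-r(z)}\qquad\text{if }z>1\text{ and }r(z)\ge\tfrac34.\tag{8}$$

The function $r$ takes every value in $(0,1)$ on $(1,\infty)$. Choose $z_0>1$, not a pole of any $a_j$, with $1/(4H)\le\xi\le1/(2H)$. By (8), $z_0-1\le3/\sqrt H$. By Lemmas 1 and 2, outside any three players there is a pair with $T_{ij}T_{ji}\le1-1/1024$. Lemma 4 therefore forces
$$\frac4\kappa\big(1+\tau(z_0-1)\big)=\eta\ge\frac1{10240}.\tag{9}$$
This proves the first bound when $\kappa_0$ is large.

For the second, choose instead $4/N\le1-r(z_0)\le5/N$. By (8), $z_0-1\le9/\sqrt N$. First-step analysis gives $T_{ij}=\mathbb E_i[r^{\,n_j}]$, where $n_j$ is the hitting time of $j$. The $n_j$ are distinct nonnegative integers, so $\sum_jT_{ij}\le1/(1-r)\le N/4$. Outside any three players there is thus a pair with $T_{ij}\le\frac12$. Lemma 4 gives $\eta\ge1/20$. ∎

**Remark 1.** Theorem 1 is a limit on averaging schemes. It does not cover methods that route actions along shortest paths, vary their coefficients in time, solve game-dependent proximal problems, or evaluate the gradient at a mixture of the neighbors' vectors.

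### 4.2 ADMM

**Theorem 2.** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let Assumption 2 hold, and put $B=\max_i\beta_i+4c|E|$. If*
$$B\le c_0\ell\big(\kappa+\sqrt{\kappa H}\big),\tag{10}$$
*then ADMM has a mode with $|z|\ge1$ in a game where at most three players interact. For all penalties,*
$$\tau\ge\tfrac12c_0\big(\kappa^2+\kappa^{3/2}\sqrt H\big).$$

*Proof.* Let $\ell=4$, so that $\mu=4/\kappa$, and put $b_j=\beta_j+b$. We first take $c_0$ small and then $\kappa_0$ large.

*Step 1: very small penalties.* For $M=4I$, column $j$ of (3) is governed by the symmetric matrix
$$c(L+s^2Q)+\big(\beta_js^2+4s(1-s)\big)e_je_j^T.$$
It is positive definite at $s=1$. At $s=2$ its $(j,j)$ entry is $5cd_j+4\beta_j-8<4b_j-8$. If $b_j\le2$, the matrix is therefore singular at some $s\in(1,2)$, which gives a mode $z<-1$. From now on all $b_j>2$.

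*Step 2: the game.* Assume (10), and let player 3 have $b_3=B$. By Lemma 2 there are two other players, 1 and 2, with $C:=H_{12}+H_{21}\ge H/128$. Put $b'=b_1+b_2\in[4,2B]$, $\alpha_i=b_i/b'$ and $v=\alpha_1e_1-\alpha_2e_2$. For $0\le\sigma\le1$, the matrix
$$M=\mu I+(e_1+e_2)(e_1+e_2)^T+\sigma(ve_3^T-e_3v^T)$$
satisfies Assumption 1. The corresponding $3\times3$ block of $\Phi$ has determinant $m_3Y+\sigma^2Z$, where
$$\begin{aligned}Y&=(1+m_1)(1+m_2)-T_{12}T_{21},\\Z&=\alpha_1^2T_{13}T_{31}(1+m_2)+\alpha_2^2T_{23}T_{32}(1+m_1)+\alpha_1\alpha_2(T_{31}T_{12}T_{23}+T_{32}T_{21}T_{13}).\end{aligned}$$
Put $U=Y/Z$. It suffices to find $z\ne1$ on the unit circle with $m_3U\in[-1,0)$.

*Step 3: estimates on the circle.* Let $\omega_1^2=10\mu/(b'+4C)$. Then
$$\omega_1^2H=O(\mu),\qquad\mu B\omega_1=O(\sqrt\mu),\qquad Bb'\omega_1^2\le\frac{10\mu B^2}{B+2C}=O(c_0).\tag{11}$$
The second estimate uses $B\le8\kappa\sqrt H$. The third holds because (10) gives $B\le8c_0\kappa$ or $B\le8c_0\sqrt{\kappa H}$. In particular, $b'\omega_1=O(\sqrt{c_0})$.

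Let $|z|=1$, $\operatorname{Im}z>0$ and $\omega=|z-1|\le\omega_1$. Then
$$\operatorname{Re}(z-1)=-\omega^2/2,\qquad\operatorname{Im}(z-1)=\omega(1+O(\mu)),\qquad s^2=-\omega^2/z.$$
Hence $\xi=2s^2/(1-s^2)=-2\omega^2+O(\omega^3)$. Let $T^0_{ij}$ be the real value of $T_{ij}$ at $\xi=-2\omega^2$. Lemma 1 and (6) give
$$T^0_{ij}=1+2\omega^2H_{ij}+O(\mu^2),\qquad T_{ij}=T^0_{ij}+O(\mu\omega),\qquad m_j=\mu+b_j(z-1)(1+O(\mu)).$$

Set $\theta=b'(z-1)$ and $\varepsilon=\mu b'\omega=\mu|\theta|$. Then $T_{ij}=T_{ij}^0+O(\varepsilon)$, and $m_j=\mu+\alpha_j\theta+O(\varepsilon)$ for $j=1,2$. Let $Y_0$ and $Z_0$ be the real numbers obtained from $Y$ and $Z$ by replacing $T$ with $T^0$ and $m_j$ with $\mu$. They satisfy
$$Y_0=2\mu-2C\omega^2+O(\mu^2)=O(\mu),\qquad Z_0=1+O(\mu).$$
Since $\alpha_1+\alpha_2=1$, expansion gives
$$Y=(Y_0+\theta)(1+\alpha_1\alpha_2\theta)+O(\varepsilon),\qquad Z=Z_0(1+\alpha_1\alpha_2\theta)+O(\varepsilon).$$
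The weights in $v$ were chosen to produce this common factor. Cancelling it yields $U=Y_0/Z_0+\theta+O(\varepsilon)$. Therefore
$$\begin{aligned}\operatorname{Im}U&=b'\omega(1+O(\mu)),&\operatorname{Re}U&=2\mu-\tfrac12(b'+4C)\omega^2+O(\mu^2+\varepsilon),\\\operatorname{Im}m_3&=B\omega(1+O(\mu)),&\operatorname{Re}m_3&\le\mu+O(\mu B\omega).\end{aligned}$$

*Step 4: the crossing.* Both $m_3$ and $U$ lie in the open upper half-plane. They tend to positive numbers as $\omega\to0$, so $\operatorname{Im}(m_3U)>0$ for small $\omega$. At $\omega=\omega_1$ we have $\operatorname{Re}U=\mu(-3+O(\mu+\sqrt{c_0}))$. Using $b'\le2B$,
$$\operatorname{Im}(m_3U)\le\mu B\omega_1\big(2-3+O(\mu+\sqrt{c_0})\big)<0.$$
Thus $m_3U$ is real at some $\omega\in(0,\omega_1)$. It is negative there, because its argument lies in $(0,2\pi)$. By (11),
$$|m_3U|=O\big((\mu+B\omega_1)(\mu+b'\omega_1)\big)=O(\sqrt\mu+c_0)\le1.$$
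Taking $\sigma^2=-m_3U$ gives a mode on the unit circle.

*Step 5: large penalties.* Suppose that (10) fails. Take $M=\mu I$ and a player with $b_j=B$. For real $z\in[1-2\mu/B,1]$ we have $\xi H=O(\mu^3/c_0^2)$, so all $T_{ij}\ge\frac34$. By (6), $m_j$ is negative at the left endpoint, while $m_j(1)=\mu$. A zero in between is a mode. Hence $\tau\ge B/(2\mu)$, which completes the proof. ∎

**Remark 2.** These games are cocoercive in the ordinary sense, with constant $\sigma_F=\mu/\ell^2$. Taking $\kappa=\kappa_0$ shows that convergence for all unconstrained $\sigma_F$-cocoercive games requires $\sigma_FB=\Omega(\sqrt H)$, under Assumption 2. The parameter condition $2\sigma_F(\beta_{\min}+c\lambda_{\min}(Q))>1$ of Salehisadaghiani and Pavel (2016) therefore does not extend to that class.

## 5. Attaining the Bounds

Both upper bounds use the same reduction to a scalar equation. Let $\psi\ne0$ be a complex number such that $\Delta_n:=\gamma_n+(2-\gamma_n)\psi\ne0$ for all $n\ge2$. Diagonalizing $P$ gives
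$$K:=4|E|\psi(L+\psi Q)^{-1}=\mathbf 1\mathbf 1^T+\sum_{n\ge2}\frac{2\psi}{\Delta_n}\phi_n\phi_n^T.\tag{12}$$
If $X=K\operatorname{diag}(y)$ and $x^*=0$, then $x=(I\circ K)y$ and $g=(M\circ K)y$.

For a unit vector $y\in\mathbb C^N$, put $w_n=2\|\phi_n\circ y\|^2$. Evaluating the quadratic form of $M$ at the vectors $\phi_n\circ y$ gives
$$\bar y^T(M\circ K)y=\nu_1+\psi\sum_{n\ge2}\frac{w_n\nu_n}{\Delta_n},\qquad\operatorname{Re}\nu_n\ge\mu,\quad|\nu_n|\le\ell.\tag{13}$$
The same formula holds for $I\circ K$ with all $\nu_n=1$. By (1),
$$h:=\sum_{n\ge2}w_n/\gamma_n\le2H.\tag{14}$$
In this section we normalize $\ell=1$.

### 5.1 Tuning of ADMM

**Theorem 3.** *On any connected graph and for any $\kappa\ge1$, choose*
$$\beta_i=\beta:=32(\kappa+t),\qquad4c|E|=200\sqrt{\kappa H}+\min\{256\kappa\beta,\,16\sqrt{\beta H}\}.$$
*Then, with $B=\beta+4c|E|$, ADMM has*
$$\tau\le8\kappa B=O\big(\kappa^2+\kappa^{3/2}\sqrt H+\min\{\kappa^2t,\kappa\sqrt{tH}\}\big).$$
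*Moreover, for all $k\ge0$,*
$$\|X(k)-\mathbf 1x^{*T}\|\le(N\kappa)^{O(1)}e^{-k/(8\kappa B)}\|X(0)-\mathbf 1x^{*T}\|.$$

This matches Theorem 2 when $t=O(\kappa)$ or $\kappa t^2=O(H)$.

*Proof.* The order of $B$ follows by separating the cases $t\le\kappa$ and $t>\kappa$ and using $t\le H$. By translation we may take $x^*=0$.

Let $\delta=\mu/(4B)$ and $\rho_0=(1+2\delta)^{-1/2}\le1-\delta/2$. Fix $z\ne1$ with $|z|\ge\rho_0$, and put $\omega=|s|$. Since $|1-s|^2\le1+2\delta$,
$$\varrho:=\operatorname{Re}s+\delta\ge\omega^2/2,\qquad|1-s|\le2.$$
We also have $\omega\le\mu/4+\kappa\omega^2$. Hence, for $\beta'\in\{\beta,B\}$,
$$\operatorname{Re}\big(\beta's+(1-s)\nu\big)\ge\mu/2+(\beta'-2\kappa)\varrho\qquad\text{if }\operatorname{Re}\nu\ge\mu,\ |\nu|\le1.\tag{15}$$

Take $\psi=s^2$ and $\chi=\beta s+(1-s)\nu$. Then $\operatorname{Re}(\chi\bar s^2)\ge\beta\omega^4/2-3\omega^2$. Also $2-\gamma_n\le2t\gamma_n$, so $3(2-\gamma_n)\omega^2\le12t\gamma_n\varrho$. Together with (15), this gives
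$$\operatorname{Re}(\chi\bar\Delta_n)\ge\frac{\gamma_n\mu}2+\frac{(2-\gamma_n)\beta\omega^4}2\ge\frac\mu{4\gamma_n}|\Delta_n|^2.\tag{16}$$
In particular, $|\Delta_n|\ge\gamma_n\mu/(6\beta+4)>0$, so $K$ is defined.

If $z$ is a mode, define $y$ by $bsy=-\beta sx-(1-s)g$. Then (3) gives $X=K\operatorname{diag}(y)$ and $\Psi y=0$, where
$$\Psi=bsI+\big(\beta sI+(1-s)M\big)\circ K.$$
We claim that $f=\bar y^T\Psi y$ satisfies $|f|\ge\mu/4$ for every unit vector $y$. By (13),
$$f=f_0+f_1,\qquad f_0=Bs+(1-s)\nu_1,\qquad f_1=s^2\sum_{n\ge2}w_n\frac{\beta s+(1-s)\nu_n}{\Delta_n}.$$
By (16),
$$|f|\ge\omega^2\operatorname{Re}(f/s^2)\ge\tfrac14\omega^2(2B+\mu h)-3.$$
This proves the claim if $\omega^2(2B+\mu h)\ge16$.

Otherwise $h\omega^2\le16\kappa$ and $\omega^2\le8/B\le1/(4t)$. Then $|\Delta_n|\ge\gamma_n/2$, so $|f_1|\le2h\omega^2(2+\beta\omega)$. Two cases remain.

1. If $B\omega\le4$, then $|f_1|\le384H/B^2\le\mu/4$, whereas $\operatorname{Re}f_0\ge\mu/2$ by (15).
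2. If $B\omega>4$, then $|f_0|\ge B\omega/2$. The tuning gives $4h\omega\le4\sqrt{32\kappa H}\le B/8$ and $2\beta h\omega^2\le32\beta\min\{\kappa,H/B\}\le B/8$. Hence $|f_1|\le B\omega/4$ and $|f|\ge1$.

Thus $\|\Psi^{-1}\|\le4\kappa$, no mode has $|z|\ge\rho_0$, and $\tau\le2/\delta=8\kappa B$.

For the last statement, $\hat X=\sum_kX(k)z^{-k}$ converges on $|z|=\rho_0$. Define $y$ as before from $\hat x$ and $\hat g$. Transforming (2) gives
$$\hat X=K\operatorname{diag}(y)+X',\qquad X'=\frac1{bs}K\big(2cDX(0)+\beta\operatorname{diag}(x(0))\big),$$
and $(\Psi y)_i=-\beta sX'_{ii}-(1-s)\sum_jM_{ij}X'_{ij}$. On this circle $|s|\ge\delta/2$. The quantities $\|K\|$, $B$, $1/b$ and $\|\Psi^{-1}\|$ are all at most $(N\kappa)^{O(1)}$. Cauchy's estimate now gives $\|X(k)\|\le(N\kappa)^{O(1)}\rho_0^k\|X(0)\|$. ∎

**Remark 3.** Suppose that $F$ is continuously differentiable, $\mu$-strongly monotone and $\ell$-Lipschitz, and that the NE is interior to the action sets. The linearization of the projected algorithm is then (2) with $M=DF(x^*)$. Theorems 2 and 3 thus also bound the worst-case local rate in such games.

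Interiority cannot be dropped. If a constraint freezes $x_j$, each eigenvalue $\lambda$ of $P_{-j}$ produces roots with $|z|^2=(1+\lambda)/2$ in the estimates of $x_j$, whatever the penalties. On a regular graph, the Rayleigh quotient at $\mathbf 1$ gives an eigenvalue $\lambda\ge1-1/(N-1)$. The time constant is then $\Omega(N)$.

### 5.2 A filtered ADMM

Let $\epsilon=H^{-1/2}$ and $v=s/\epsilon$, and let $\Lambda$ be a large absolute constant. Define
$$\psi=\frac{1+\epsilon}{1+2\epsilon}\,s^2\,\frac{2+v}{1+v},\qquad a_0=\Lambda z\,\frac{v(1+v)^3}{1+5v},$$
and consider the recursion
$$(1+v)^4\Big[(L+\psi Q)X+4|E|\frac\psi{a_0}\operatorname{diag}(g)\Big]=0.\tag{17}$$
ADMM with $\beta_i=0$ corresponds to $\psi=s^2$ and $a_0=b(z-1)$. The new $\psi$ damps the estimates, and the new $a_0$ smooths and extrapolates the gradient.

The coefficients in (17) are polynomials in $z^{-1}$. At $z=\infty$ we have $\psi=1$ and $\psi/a_0=0$, so (17) has the explicit form (4). Each iteration uses one exchange of estimates and one gradient per player. We initialize with $X(k)=X(0)$ and $g(k)=0$ for $k<0$.

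**Theorem 4.** *On any connected graph and for any $\kappa\ge1$, recursion (17) is an averaging scheme. It converges to the NE and has $\tau\le8\Lambda\kappa\sqrt H$.*

*Proof.* Here $r=(1-\psi)/(1+\psi)$ and $a_j=a_0\sum_i\pi_iT_{ij}$, so (S1) holds. The function $\psi$ is a positive multiple of $v\chi$, where $\chi=v+v/(1+v)$. For $|z|>1$ both factors have positive real part. Thus $\psi\notin(-\infty,0]$, which gives (S2).

Put $\delta=\mu/(4\Lambda)\le10^{-3}$, and suppose that a mode has $|z|\ge1-\epsilon\delta/2$. Then $\operatorname{Re}v\ge-\delta$, $|z|\ge\frac12$ and $|1+v|\ge(1+|v|)/2$. We first show that
$$|\Delta_n|\ge\frac{\gamma_n}{1500(1+|v|)}\qquad(n\ge2).\tag{18}$$
If $|v|\le\frac14$, then $2|\psi|\le\epsilon^2/2\le\gamma_n/2$, and (18) follows. If $|v|>\frac14$, then
$$\operatorname{Re}\chi\ge-\delta+\frac{|v|^2-\delta}{25|v|^2}\ge\frac1{100},\qquad|\chi|\le3|v|.$$
Hence $|\arg\chi|\le\frac\pi2-\frac1{300|v|}$, while $|\arg v|\le\frac\pi2+\frac{2\delta}{|v|}$. The ray through $\psi$ therefore makes an angle of at least $1/(750|v|)$ with the negative axis. Its distance from $-\gamma_n$ is at least $\gamma_n/(1500|v|)$, which proves (18).

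With $y=-g/a_0$, the mode satisfies $X=K\operatorname{diag}(y)$ and $a_0y+(M\circ K)y=0$. By (13), (14) and (18),
$$a_0+\nu_1+f_1=0,\qquad|f_1|\le C_1|v|^2(1+|v|),\qquad C_1=9000.$$
On the other hand, $|a_0|\ge\Lambda|v|(1+|v|)^2/80$. For $\Lambda\ge160C_1$ we get $|f_1|\le|a_0|/2$. Hence $|a_0|\le2$ and $|v|\le160/\Lambda$.

Since $z=1/(1-\epsilon v)$,
$$a_0=\Lambda\big(v-(2-\epsilon)v^2+O(|v|^3)\big).$$
Use $\operatorname{Re}(v^2)=2(\operatorname{Re}v)^2-|v|^2$ and $\operatorname{Re}v\ge-\delta$. For large $\Lambda$ this gives $\operatorname{Re}a_0\ge\Lambda(|v|^2/2-2\delta)$. Therefore
$$0=\operatorname{Re}(a_0+\nu_1+f_1)\ge\mu/2+(\Lambda/2-2C_1)|v|^2>0,$$
a contradiction. Thus $\tau\le2/(\epsilon\delta)=8\Lambda\kappa\sqrt H$.

It remains to handle $z=1$. The sum of the rows of (17) says that the vector
$$(2+v)\big[\Lambda v(1+v)^3X^T\pi+(1+5v)z^{-1}g\big]$$
is constant in time. The initialization makes it zero. Replace one row of (17) by this identity. At $z=1$ the resulting system requires $LX=0$ and $g=0$, whose only solution is $X=\mathbf 1x^{*T}$. The error thus obeys a linear recursion all of whose characteristic roots lie inside the unit circle. ∎

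## 6. Comparison with Gradient Play

On a $d$-regular graph, consider the recursion
$$\alpha\big(X(k)-X(k-1)\big)=-W(k)-\bar cLX(k-1)-\operatorname{diag}(g(k-1)),\tag{19}$$
where $W$ is updated as in (2), $\alpha,\bar c>0$ and $c\ge0$. For $c=0$ this is the gradient play of Tatarenko et al. (2021) with equal steps and edge weights. For $\bar c>c>0$ and $\alpha=\beta+2\bar cd$, it is the algorithm of Salehisadaghiani et al. (2019) with equal $\beta_i$.

**Corollary 1.** *For $\kappa\ge\kappa_0$ and all parameters, recursion (19) has $\tau=\Omega(\kappa N)$.*

*Proof.* Let $\ell=4$ and $\tau<\infty$. Recursion (19) has the form (4), with
$$\xi=\frac{\alpha(z-1)}{d(\bar c+c/s)},\qquad a_j=\alpha(z-1)\sum_iT_{ij}.$$
It satisfies (S1), so Lemma 4 applies.

For $M=4I$, column $j$ is governed by $\alpha(z-1)I+(\bar c+c/s)L+4e_je_j^T$. This matrix is negative definite as $z\to-\infty$. If $\alpha<2$, it has a positive diagonal entry at $z=-1$, so there is a mode $z<-1$. Hence $\alpha\ge2$.

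Let $z_1=1+1/N$. If $\xi(z_1)\le1/(2H)$, Lemma 1 gives $a_j(z_1)\ge1$ for all $j$. Lemma 4(a) then forces $\mu(1+\tau/N)>1/10$. Otherwise there is $z_0\in(1,z_1)$ with $\xi(z_0)=1/(2H)$. Inequality (9) holds at this point, since it uses only Lemmas 1, 2 and 4. In both cases $1+\tau/N\ge\kappa/40960$. ∎

The difference lies in the proximal term. In (19) it weighs on all $N$ copies of an action, while in (2) it weighs only on the owner's copy. On regular expanders, for $\kappa\ge\kappa_0$, the results are as follows.

| Method | Best worst-case time constant |
|---|---|
| Recursion (19) | $\Omega(\kappa N)$ |
| ADMM (2) | $\Theta(\kappa^2+\kappa^{3/2}\sqrt N)$ |
| All averaging schemes | $\Theta(\kappa\sqrt N)$ |

## 7. Conclusions

For unconstrained quadratic games with $\kappa\ge\kappa_0$, on graphs satisfying Assumption 2, the best time constant of an averaging scheme is $\Theta(\kappa\sqrt H)$. On regular expanders the original ADMM already has the optimal dependence on $N$, and changing its filters can improve only the dependence on $\kappa$. The bounds for ADMM itself do not match when both $t\gg\kappa$ and $\kappa t^2\gg H$. We have also not shown that the square-root rate holds globally in nonlinear games.
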